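# Pre-conditioning and the limits of polynomial-time feature selection in latent factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-conditioning selects features in two stages: it builds a low-dimensional summary of the signal, and then compares each feature with that summary. We show that any selection algorithm can be put approximately into this form, for features consisting of a signal of bounded norm plus independent Gaussian noise. This allows us to study all polynomial-time procedures at once. We consider a fixed number of latent factors, sub-Gaussian factors and loadings, Gaussian noise, proportional dimensions, bounded signal per feature, and a general outcome. Along a subsequence of problem sizes, and outside a countable set of signal levels, the best polynomial-time risks for prediction and for selection of identifiable targets are determined by a single fixed point of the state evolution equations. Pre-conditioning approaches these risks. The proof uses no hardness conjecture, and it does not determine which fixed point occurs. With one factor and the usual pattern of three fixed points, it gives a dichotomy. Either iterated pre-conditioning is optimal in polynomial time, or an arbitrarily small increase in signal lets a polynomial-time procedure approach the original Bayes risk along a subsequence.

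## 1 Introduction

This paper studies feature selection and prediction when many weak features and an outcome are driven by a few latent factors. Gene expression studies are the standard example. The outcome may be a measurement, a class label or a censored survival time.

Paul, Bair, Hastie and Tibshirani (2008) argued that prediction and selection should be treated as separate tasks. They project the outcome on supervised principal components (Bair et al., 2006) and select features against this *pre-conditioned* response. They prove consistency in a latent factor model, and give conditions under which the ordinary LASSO fails. Piironen, Paasiniemi and Vehtari (2020) pursue the same strategy with Bayesian reference models. This work shows that separating the tasks can help. We ask whether some other efficient method could do better.

When the number of features is proportional to the sample size, much is known about particular methods. Approximate message passing (AMP) is described by a recursion called state evolution (Rangan and Fletcher, 2012). Without an informative start it converges to the least fixed point. The Bayes estimator also corresponds to a fixed point (Miolane, 2017; Lelarge and Miolane, 2019). For sparse loadings the two can be far apart (Lesieur, Krzakala and Zdeborová, 2015). Celentano, Montanari and Wu (2020) proved that AMP is optimal among first-order methods with a bounded number of iterations. Montanari and Wein (2025) proved its optimality among polynomials of bounded degree in the symmetric rank-one model. These results leave open that a general polynomial-time algorithm stops anywhere between AMP and the Bayes estimator.

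The closest result for general algorithms that we know concerns testing. Nagda and Wein (2026) convert weak tests into strong tests in the spiked Wigner model, with an arbitrarily small loss in signal. The all-or-nothing theorem of Reeves, Xu and Zadik (2019) concerns estimation, but without a limit on computation.

We prove two results.

**(a)** For a feature with bounded signal and independent Gaussian noise, every selection algorithm implicitly uses a pre-conditioner of bounded rank. Polynomially many calls to the algorithm recover it (Theorem 1).

**(b)** In the proportional factor model of section 3, the best polynomial-time performance is itself a fixed point of state evolution (Theorem 2). This holds along a subsequence of sizes and outside countably many signal levels. One fixed point governs prediction and all identifiable selection problems.

The link between them is that (a) runs state evolution backwards. An algorithm that estimates the loadings well must contain a good estimate of the factors, and conversely. Where the forward recursion loses accuracy, opening up the algorithm therefore gains accuracy. The leave-one-out reasoning is that of the cavity method (Mézard, Parisi and Virasoro, 1987). We apply it to an arbitrary algorithm in place of a posterior distribution.

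Section 2 extracts the pre-conditioner and gives two examples. Section 3 contains the asymptotic results. Section 4 discusses other outcomes and the limits of the analysis. Proofs are in the Appendix.

## 2 Pre-conditioning

Let $X$ be an $n\times p$ matrix of features and $Y$ the vector of outcomes. Fix a selection procedure and a feature $j$. For $x\in\mathbb R^n$, let $F(x)$ indicate whether $j$ is selected when column $X_j$ is replaced by $x$. More generally, $F$ may be any randomized map from $\mathbb R^n$ into the unit ball of a Euclidean space. Fix integers $r\le n$ and $N$.

**Step 1.** Draw independent $g,g',g''\sim N(0,I_n)$. Run $F$ independently on the artificial features $x'=(g+g')/\sqrt2$ and $x''=(g+g'')/\sqrt2$.

**Step 2.** Let $\hat\Gamma$ be the average of $N$ independent copies of
$$\langle F(x'),F(x'')\rangle\,(g'g''^T+g''g'^T).$$

**Step 3.** Let $P$ be the projection on the $r$ leading eigenvectors of $\hat\Gamma$.

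The real column $X_j$ is never used.

**Theorem 1 :** *If $N\ge4n^2r^2/\delta$, then with probability at least $1-\delta$ the projection $P$ satisfies*
$$\big|\mathbb EF(\mu+g)-\mathbb EF(P\mu+g)\big|\le\frac{2|\mu|e^{|\mu|^2}}{\sqrt r}\qquad\text{for all }\mu\in\mathbb R^n. \tag{1}$$
*The expectations are over $g\sim N(0,I_n)$ and the randomness of $F$.*

Suppose that $X_j=\mu+g$, with $g$ independent of $\mu$, $Y$ and the other features. Keeping $PX_j$ and filling the orthogonal complement with fresh noise gives a vector distributed as $P\mu+g$. Thus $r$ inner products of $X_j$ reproduce its selection probability, up to the error in (1). The required $r$ depends on $|\mu|$ and the accuracy, but not on $n$, $p$ or the procedure.

The mean of $\hat\Gamma$ is an average outer product of gradients, a classical tool for dimension reduction (Samarov, 1993). The idea that Gaussian smoothing leaves only a few important directions appears in De, Mossel and Neeman (2021) and Diakonikolas et al. (2024). Theorem 1 adapts that idea to shifts of the mean.

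### 2.1 Example 1: screening

If $F$ thresholds $|x^TY|$, then $\mathbb E\hat\Gamma$ is a multiple of $YY^T$. The recovered direction is the raw response. If $F$ thresholds $|x^T\tilde Y|$, where $\tilde Y$ is a pre-conditioned response computed from the other features, the recovered direction is $\tilde Y$.

### 2.2 Example 2: latent variable model

Let $x_{ij}=\sqrt{\lambda/n}\,v_iw_j+e_{ij}$ and $y_i=\kappa v_i+\sqrt{1-\kappa^2}\,z_i$, where $v_i,z_i,e_{ij}$ are independent standard normal variables. The loadings $w_j$ are i.i.d. from a sub-Gaussian law $\pi$ with mean zero and variance one, and $p/n\to\alpha$.

Suppose that a pre-conditioned response gives each feature a score distributed as $\sqrt a\,w_j+N(0,1)$. Use the scores to estimate the loadings, and the loadings to build a new response. With cross-fitting, $a$ is replaced by
$$T_\lambda(a)=\lambda\Psi_\nu\big(\alpha\lambda\Psi_\pi(a)\big), \tag{2}$$
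where
$$\Psi_\pi(a)=\mathbb E\big[\mathbb E(w\mid\sqrt a\,w+g)^2\big],\qquad \Psi_\nu(b)=1-\frac1{b+(1-\kappa^2)^{-1}}.$$

This map can have several fixed points. Suppose that $\alpha\lambda^2<1$, and let $w$ equal $\pm q^{-1/2}$ with probability $q/2$ each and zero otherwise. At $\kappa=0$ we have $T_\lambda(0)=0$ and $T_\lambda'(0)=\alpha\lambda^2<1$. On the other hand, $T_\lambda(a)\to\alpha\lambda^2/(1+\alpha\lambda)$ as $q\to0$, for each fixed $a>0$.

For small $q$ there are therefore $0<a'<a''$ with $T_\lambda(a')<a'$ and $T_\lambda(a'')>a''$. These inequalities persist for small $\kappa$, and give at least three fixed points. Iteration from the raw response stops at the lowest one.

## 3 Asymptotic analysis

### 3.1 Model for $X$

Fix the number of factors $M$ and a ratio $\alpha>0$. Let
$$X=s\,VW^T+E,$$
where $V$ is $n\times M$ with rows $v_i$, $W$ is $p\times M$ with i.i.d. rows $w_j\sim\pi$, and $E$ has i.i.d. $N(0,1)$ entries. An integer $m\to\infty$ indexes the size of the problem. At *level* $\lambda>0$ we take
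$$n=\lceil\sqrt\lambda\,m\rceil,\qquad p=\lceil\alpha\sqrt\lambda\,m\rceil,\qquad s^2=\sqrt\lambda/m.$$
Thus $p/n\to\alpha$, $s^2n\to\lambda$ and $s^2p\to\alpha\lambda$. A small increase in level increases $n$, $p$ and $s$ by small proportions. Data at one level can be reduced to any lower level by deleting rows and columns, adding noise and rescaling.

### 3.2 Model for $Y$

The pairs $(v_i,y_i)$ are i.i.d. from a law $\nu$ on $\mathbb R^M\times\mathbb R^d$. The arrays $(V,Y)$, $W$ and $E$ are independent. We observe $(X,Y)$. The outcome may depend on any subset of the factors, in any way.

### 3.3 Feature selection and prediction

Fix a finite set of actions and a loss $\ell$ with values in $[0,1]$.

A *selection procedure* assigns an action $t_j$ to each feature. Its risk is $p^{-1}\sum_j\mathbb E\ell(\tau(w_j),t_j)$, where $\tau$ is a fixed measurable target. Taking $\tau(w)=1\{w\ne0\}$ covers every weighting of false inclusions against omissions.

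A *predictor* sees the data and the features $x_0=sWv_0+e_0$ of a new sample, and chooses an action $t$. Its risk is $\mathbb E\ell(y_0,t)$.

For a positive semidefinite $M\times M$ matrix $A$, call $A^{1/2}w+g$ an *observation of $w$ of strength $A$*. It is statistically equivalent to $Cw+g$ whenever $C^TC=A$. Let $R_{\rm sel}(A)$ be the Bayes risk for $\tau(w)$ from this observation. Let $R_{\rm pred}(B)$ be the Bayes risk for $y$ from an observation of $v$ of strength $B$. Define
$$\Psi_\pi(A)=\mathbb E\hat w\hat w^T,\quad\hat w=\mathbb E(w\mid A^{1/2}w+g),$$
$$\Psi_\nu(B)=\mathbb E\hat v\hat v^T,\quad\hat v=\mathbb E(v\mid B^{1/2}v+g,\ y).$$
The state evolution equations are
$$A=\lambda\Psi_\nu(B),\qquad B=\alpha\lambda\Psi_\pi(A). \tag{3}$$

### 3.4 Assumptions

- **A1** The laws $\pi$ and $\nu$ are fixed. The vectors $v$ and $w$ are sub-Gaussian, and $\mathbb Evv^T$ and $\mathbb Eww^T$ are nonsingular.
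- **A2** The marginal law of $y$ can be sampled in polynomial time.
- **A3** As $C$ ranges over $M\times M$ matrices, the law of $Cw$ determines the joint law of $(\tau(w),Cw)$.

Condition A3 says that the target is identifiable. It is needed only to attain the selection risk, and not for any lower bound. It always holds for $\tau(w)=1\{w\ne0\}$, because $\pi(\{0\})$ is fixed. It holds for every target when $M=1$ and $\pi$ is not symmetric about zero.

*Efficient* means randomized, with running time polynomial in $m$ on all inputs. Real arithmetic, Gaussian sampling and eigen-decomposition are treated as exact. An algorithm may use finitely many constants that depend on the model and the desired accuracy.

### 3.5 Optimal efficient procedures

Matrices are compared in the positive semidefinite order, and $A(\lambda+)$ denotes a right limit.

**Theorem 2 :** *Assume A1 and A2. Every sequence of indices $m\to\infty$ has a subsequence along which the following holds. There are nondecreasing, left-continuous functions $A_*(\lambda),B_*(\lambda)\succeq0$, not depending on the loss or the target, such that at every level $\lambda>0$:*

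*(a) The pair $(A_*(\lambda),B_*(\lambda))$ solves (3).*

*(b) Every efficient selection procedure has $\liminf$ risk at least $R_{\rm sel}(A_*(\lambda+))$. Every efficient predictor has $\liminf$ risk at least $R_{\rm pred}(B_*(\lambda+))$.*

*(c) For every $\epsilon>0$, some efficient predictor has $\limsup$ risk at most $R_{\rm pred}(B_*(\lambda))+\epsilon$. Under A3, some efficient selection procedure has $\limsup$ risk at most $R_{\rm sel}(A_*(\lambda))+\epsilon$. It divides the features into a bounded number of folds. Its decisions in each fold use only the inner products of those features with $M$ responses computed outside the fold.*

*The theorem also holds, with possibly different functions, if the restriction to efficient procedures is removed throughout.*

Monotone functions have only countably many jumps. At all other levels, (b) and (c) match. For $M=1$, an asymptotically optimal efficient method therefore needs only one pre-conditioned response per fold.

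### 3.6 Effect of projection

A *pre-conditioner* is an efficient algorithm that returns an orthogonal projection $P$ whose rank is bounded independently of $m$. On the *sample side*, $P$ acts on $\mathbb R^n$ and its strength is $S(P)=s^2V^TPV$. On the *feature side*, $P$ acts on $\mathbb R^p$ and $S(P)=s^2W^TPW$.

Fix a side, a level and a sequence of indices. A symmetric matrix $A$ is *attainable* if, for every $\epsilon>0$, some pre-conditioner satisfies
$$\liminf\mathbb P\big(S(P)\succeq A-\epsilon I\big)\ge1-\epsilon.$$
It is a *ceiling* if $\mathbb P(S(P)\preceq A+\epsilon I)\to1$ for every pre-conditioner and every $\epsilon>0$.

Theorem 2 rests on three propositions, all under A1 and A2.

**Proposition 1 :** *On either side, suppose that a pre-conditioner at level $\lambda$ has $\mathbb P(S(P)\succeq A)\ge c>0$ along a sequence of indices. Then, along that sequence, $A$ is attainable at every level $\lambda'>\lambda$ by pre-conditioners of rank $M$.*

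**Proposition 2 :** *Let $A,B\succeq0$ be attainable at level $\lambda$ on the sample and feature sides, respectively. At every level $\lambda'>\lambda$:*

*(i) $\alpha\lambda\Psi_\pi(A)$ is attainable on the feature side, and $\lambda\Psi_\nu(B)$ on the sample side.*

*(ii) For every $\epsilon>0$, efficient procedures achieve $\limsup$ risks at most $R_{\rm pred}(B)+\epsilon$ and, under A3, $R_{\rm sel}(A)+\epsilon$. The selection procedure has the form in Theorem 2(c).*

**Proposition 3 :** *Let $A,B\succeq0$ be ceilings at level $\lambda$ on the sample and feature sides, respectively. At that level:*

*(i) Every attainable matrix is at most $\alpha\lambda\Psi_\pi(A)$ on the feature side, and at most $\lambda\Psi_\nu(B)$ on the sample side.*

*(ii) Efficient procedures have $\liminf$ risks at least $R_{\rm sel}(A)$ and $R_{\rm pred}(B)$.*

Proposition 2 is a cross-fitted form of the usual state evolution step. Start from zero and apply it finitely many times at levels just below $\lambda$. By monotonicity and continuity, this approaches the least solution of (3), along the full sequence of indices. We call the resulting method *iterated pre-conditioning*. Proposition 3 is the backward step.

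### 3.7 One latent factor

For $M=1$, solutions of (3) correspond to fixed points of the map $T_\lambda$ in (2), with $\Psi_\pi$ and $\Psi_\nu$ as in section 3.3.

**Corollary 1 :** *Assume A1 and A2, with $M=1$. Suppose that $T_\lambda$ has exactly three fixed points $a_1<a_2<a_3$, and that $T_\lambda(a)>a$ on $(a_2,a_3)$. Put $b_i=\alpha\lambda\Psi_\pi(a_i)$.*

*Suppose that, for some loss, an efficient procedure at level $\lambda$ has $\liminf$ risk below $R_{\rm sel}(a_1)$ for selection, or below $R_{\rm pred}(b_1)$ for prediction. Then there is a subsequence along which, for every level $\lambda'>\lambda$, every loss and every $\epsilon>0$, efficient procedures achieve $R_{\rm pred}(b_3)+\epsilon$ and, under A3, $R_{\rm sel}(a_3)+\epsilon$.*

*No procedure at level $\lambda$, whatever its cost, has $\liminf$ risk below $R_{\rm pred}(b_3)$ or $R_{\rm sel}(a_3)$, respectively.*

In this setting, any fixed improvement over iterated pre-conditioning closes the whole computational gap, up to an arbitrarily small change of level.

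The next result turns a qualitative hardness hypothesis into exact risks. It concerns Example 2 at a level $\lambda_1$ below the spectral threshold, so that $\alpha\lambda_1^2<1$.

- **H** For every $a>0$ there is $c>0$ such that every sample-side pre-conditioner at level $\lambda_1$ that does not read $Y$ has $\mathbb P(S(P)\ge a)\le e^{-cn}$ for large $m$.

This is an exponential form of the conjectured hardness of unsupervised recovery below the spectral threshold. We do not prove it. Bandeira, Kunisky and Wein (2020) give evidence for nearly exponential hardness of the related testing problem.

**Corollary 2 :** *In Example 2, assume H. There is $\kappa_0>0$ such that, for $0<\kappa<\kappa_0$ and every $\lambda<\lambda_1$, no efficient procedure has $\liminf$ risk below the value given by the least solution of (3). Hence iterated pre-conditioning is asymptotically optimal among efficient procedures for prediction and, under A3, for selection. No subsequence is needed.*

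Small $\kappa$ means a very noisy outcome, the case emphasized by Paul et al. (2008).

## 4 Classification problems and further topics

Theorem 2 does not require a regression model for the outcome. It covers class labels, and pairs consisting of a survival time and a censoring indicator. The outcome enters (3) only through $\Psi_\nu$.

The analysis has four main limitations.

- Without a hypothesis such as H, it does not identify which solution of (3) is $(A_*,B_*)$. The subsequence allows for algorithms that succeed only at some problem sizes.
- The optimal second stage applies a rule to each feature's scores. We make no optimality claim for the LASSO as the second stage.
- Theorem 1 allows any $p$, but Theorem 2 assumes proportional dimensions. Both use Gaussian feature noise.
- The polynomial running times depend on the accuracy and on the gap between levels. The reductions are not intended as practical algorithms.

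## Appendix

We use the following standard facts.

An observation of smaller strength can be simulated from one of larger strength. Hence $\Psi_\pi$ and $\Psi_\nu$ are nondecreasing, and the Bayes risks are nonincreasing.

The joint law of $(w,Cw+g)$ is continuous in $C$ in total variation. Hence the Bayes risks, and the risk of any fixed bounded rule, are continuous. The functions $\Psi$ are continuous by Bayes' formula and uniform integrability of squared conditional means.

Enlarging the range of a projection cannot decrease its strength. Neither can running a lower-level pre-conditioner on reduced data and padding its output with zeros. Thus attainability passes to higher levels. The set of attainable matrices is closed, and contains every symmetric matrix below one of its members.

### A.1 Proof of Theorem 1

Put $f(x)=\mathbb EF(x+g'/\sqrt2)$. Its Jacobian is
$$Df(x)=\sqrt2\,\mathbb E\big[F(x+g'/\sqrt2)g'^T\big].$$
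Bessel's inequality gives $\|Df(x)\|_F^2\le2$. Consequently
$$\Gamma:=\mathbb E\big[Df(g/\sqrt2)^TDf(g/\sqrt2)\big]$$
is positive semidefinite with trace at most 2.

We have $\mathbb E\hat\Gamma=\Gamma$ and $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le4n^2/N$. So $\|\hat\Gamma-\Gamma\|\le1/r$ with probability at least $1-\delta$. On this event, Weyl's inequality shows that every $\xi$ with $P\xi=0$ satisfies
$$\xi^T\Gamma\xi\le\Big(\frac2{r+1}+\frac2r\Big)|\xi|^2\le\frac4r|\xi|^2.$$

Let $G(a)=\mathbb EF(a+g)=\mathbb Ef(a+g/\sqrt2)$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$|DG(a)\xi|=\Big|\mathbb E\Big[Df(g/\sqrt2)\xi\;e^{\sqrt2a^Tg-|a|^2}\Big]\Big|\le e^{|a|^2}(\xi^T\Gamma\xi)^{1/2}.$$
Take $\xi=(I-P)\mu$ and integrate along the segment from $P\mu$ to $\mu$, on which $|a|\le|\mu|$. This proves (1). ∎

### A.2 Proof of Proposition 1

We treat the sample side. The feature side is obtained by exchanging the roles of $V$ and $W$. Write $(n,p,s)$ and $(n',p',s')$ for the parameters at the two levels, and fix $\epsilon>0$.

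Rotate the data matrix with an independent standard Gaussian matrix. This gives $X^{(1)}$ and $X^{(2)}$ with the same $V,W$, independent standard noise, and amplitudes satisfying
$$s_1^2=(s'^2+s^2)/2,\qquad s_2^2=(s'^2-s^2)/2.$$
We generate candidates from $X^{(1)}$ and choose among them with $X^{(2)}$. Put $\rho=s/s_1$, a constant below one.

**Trials.** Let $D$ be an integer constant, chosen below. One trial proceeds as follows.

1. Among the $n+p$ row and column positions of a level-$\lambda$ data set, choose a set $I$ uniformly from the sets of size at most $D$. Call these positions artificial.
2. Fill the other positions with rows and columns of $X^{(1)}$, sampled uniformly without replacement and in random order. Rows keep their outcomes.
3. Fill the artificial rows and columns with standard Gaussian noise. Give the artificial rows fresh outcomes, using A2.
4. Multiply the matrix by $\rho$ and add $\sqrt{1-\rho^2}\,Z$, with $Z$ standard Gaussian. Run the given pre-conditioner.
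5. Delete the artificial coordinates from the vectors in its range. Return the other coordinates to their original positions in $\mathbb R^{n'}$, with zeros elsewhere. The resulting subspace is the candidate.

A *configuration* is the list of all the items $(v_i,y_i)$ and $w_j$. Let $\omega'$ be the configuration of the data. For the analysis only, attach latent values to the artificial positions, so that their items are independent draws from $\nu$ or $\pi$. The trial then has a configuration $\omega^\circ$ with the level-$\lambda$ law.

Let $\mathcal G$ be the set of level-$\lambda$ configurations $\omega$ such that
$$\mathbb P(S(P)\succeq A\mid\omega)\ge c/2,\qquad\|sV\|,\|sW\|\le c_1,\qquad\max_{i,j}\{|v_i|^2,|w_j|^2\}\le c_1\log m.$$
By A1, for a large constant $c_1$ we have $\mathbb P(\mathcal G)\ge c/3$ eventually.

**Reaching a good configuration.** Let
$$\mathcal H=\{\omega':\mathbb P(\omega^\circ\in\mathcal G\mid\omega')<m^{-D-1}\}.$$
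We claim that $D$ can be chosen so that $\mathbb P(\mathcal H)\le\epsilon$ eventually. The claim is related to the "it ain't over till it's over" theorem (Mossel, O'Donnell and Oleszkiewicz, 2010) and its martingale proof (Eldan, Wigderson and Wu, 2023).

Suppose that $\mathbb P(\mathcal H)>\epsilon$. The set $\mathcal H$ is invariant under permutations of the rows and of the columns. Draw a level-$\lambda$ configuration $\omega$ and examine its items in order, accepting some of them. Let $h$ be the probability of $\mathcal H$ when the accepted items occupy specified positions of $\omega'$ and all other items are drawn afresh. Initially $h>\epsilon$. If accepting the next item would multiply $h$ by $\xi$, accept it exactly when $\xi\ge1/2$.

Given the past, $\mathbb E\xi=1$. Conditioning the unfilled positions on $\mathcal H$ gives a law with relative entropy $\log(1/h)$ from their product law. At least $k=\min(n'-n,p'-p)$ of these positions are of the same kind as the next item, and each has marginal density $\xi$. Superadditivity of relative entropy therefore gives
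$$\mathbb E[\varphi(\xi)\mid\text{past}]\le\frac{\log(1/h)}k,\qquad\varphi(\xi)=\xi\log\xi-\xi+1.$$
We also have
$$1\{\xi<1/2\}\le7\varphi(\xi),\qquad-1\{\xi\ge1/2\}\log\xi\le2\varphi(\xi)-(\xi-1).$$
The first inequality uses $\varphi(1/2)>1/7$. The second is immediate for $\xi<1/2$, and follows by comparing second derivatives for $\xi\ge1/2$.

Each step thus multiplies $\mathbb E\log(1/h)$ by at most $1+2/k$. There are $n+p=O(k)$ steps. Hence $\mathbb E\log(1/h)$ stays bounded, and so does the expected number of rejections. These bounds do not depend on $\mathcal H$ or $D$. By Markov's inequality, we can fix $D$ so that, with probability at least $1-c/6$, there are at most $D$ rejections and the final $h$ is at least $e^{-D}$.

Write $h_I(\omega)$ for the value of $h$ when exactly the items outside $I$ are accepted. We have shown that
$$\sum_{|I|\le D}\mathbb E[1_{\mathcal G}(\omega)h_I(\omega)]\ge ce^{-D}/6.$$
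The summand equals $\mathbb P(\omega^\circ\in\mathcal G,\omega'\in\mathcal H\mid I)$, and there are $O(m^D)$ sets $I$. So $\mathbb P(\omega^\circ\in\mathcal G,\omega'\in\mathcal H)$ is at least a constant times $m^{-D}$. For large $m$ this contradicts the definition of $\mathcal H$, and the claim follows.

**Reaching good noise.** Fix a trial configuration in $\mathcal G$, with matrices $V_0,W_0$. The pre-conditioner receives
$$sV_0W_0^T-\Delta+\rho E^\circ+\sqrt{1-\rho^2}\,Z.$$
Here $E^\circ$ is standard Gaussian and $\Delta$ is the signal missing from the artificial positions. By the definition of $\mathcal G$, $\|\Delta\|_F^2=O(\log m)$.

Let $f(e)$ be the probability that the output satisfies $s^2V_0^TPV_0\succeq A$ when the input matrix is $sV_0W_0^T+e$. With $\Phi$ the normal distribution function, put
$$\psi(e)=\Phi^{-1}\big(\mathbb Ef(e+\sqrt{1-\rho^2}\,Z)\big).$$
By the Neyman–Pearson lemma for a Gaussian shift, $\psi$ is $(1-\rho^2)^{-1/2}$-Lipschitz, unless it is identically $+\infty$.

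Since $\mathbb E\Phi(\psi(\rho E^\circ))\ge c/2$, we have $\psi(\rho E^\circ)\ge\Phi^{-1}(c/4)$ with probability at least $c/4$. Gaussian concentration gives a constant $c_2$ such that $\psi(\rho E^\circ)\ge-c_2$ with probability at least $1-\epsilon/2$. On that event $\psi(\rho E^\circ-\Delta)\ge-O(\sqrt{\log m})$, so the trial succeeds with conditional probability at least $m^{-O(1)}$.

Now fix $\omega'\notin\mathcal H$. By Markov's inequality, with probability at least $1-\epsilon$ over the noise in $X^{(1)}$, the bound $\psi(\rho E^\circ)\ge-c_2$ holds for at least half of the trials with $\omega^\circ\in\mathcal G$. One trial then succeeds with probability at least $m^{-c_3}$, for a constant $c_3$. Among $\lceil m^{c_3+1}\rceil$ independent trials, one succeeds with overall probability at least $1-2\epsilon-o(1)$.

Let $V_1$ be $V_0$ with its artificial rows set to zero. Deleting the artificial coordinates of a vector preserves its inner products with $V_1$ and does not increase its norm. The candidate therefore has strength at least $s^2V_1^TPV_1$. Since $s\|V_0-V_1\|=o(1)$, a successful candidate has strength at least $A-o(1)I$.

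**Choosing among the candidates.** For a subspace with orthonormal basis $H$, put
$$\hat\Lambda_H=\frac{H^TX^{(2)}X^{(2)T}H}{p'}-I,\qquad\Lambda_H=s_2^2H^TV\,\frac{W^TW}{p'}\,V^TH.$$
With probability tending to one, $\|s'V\|$ is bounded and $W^TW/p'$ is bounded above and away from zero. The noise in $X^{(2)}$ is independent of the candidates. Gaussian and chi-squared tail bounds then give $\|\hat\Lambda_H-\Lambda_H\|=o_P(1)$, uniformly over the polynomially many spans of any fixed number of candidates.

Fix $\eta>0$. Starting from the zero subspace, add a candidate whenever this raises $\operatorname{tr}\hat\Lambda_H$ by more than $\eta$. Since $\operatorname{tr}\Lambda_H$ is bounded, this stops within $O(1/\eta)$ additions with probability tending to one. We impose that limit in any case.

At termination, adding any candidate would change the strength by a positive semidefinite matrix of trace $O(\eta)$. In particular this holds for a successful candidate. The final span thus has strength at least $A-O(\eta)I$.

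Finally, keep the $M$ leading eigen-directions of $\hat\Lambda_H$, padding if there are fewer. As $\Lambda_H$ has rank at most $M$, its compression to the discarded directions has norm $o_P(1)$. The loss of strength is therefore $o_P(1)$. Since $\epsilon$ and $\eta$ are arbitrary, the proposition follows. ∎

### A.3 Proof of Proposition 2

By Proposition 1, after replacing $\lambda$ by an intermediate level, we may assume that the pre-conditioners have rank $M$.

Reduce the level-$\lambda'$ data to the amplitude $s$ and sample size $n$ of level $\lambda$, keeping all $p'$ columns. Divide the columns into a bounded number of nearly equal folds, each of size at most $p'-p$. For each fold, run the sample-side pre-conditioner on $p$ columns outside it. Let $H$ be an orthonormal basis of the range of its output $P$. For $j$ in the fold,
$$\zeta_j:=H^TX_j=Cw_j+g_j,\qquad C=sH^TV,\qquad C^TC=S(P).$$
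Conditionally on $C$, the pairs $(w_j,g_j)$ are i.i.d. with law $\pi\otimes N(0,I_M)$. With probability $1-O(\epsilon)$, in every fold $C$ lies in a fixed compact ball and $C^TC\succeq A-\epsilon I$.

**(i)** Step functions on finitely many rational boxes are dense in $L^2$. By continuity and compactness, there is a finite family of them such that, for every $C$ in the ball, some member $\phi$ satisfies
$$\mathbb E(w-\phi(Cw+g))(w-\phi(Cw+g))^T\preceq\mathbb Eww^T-\Psi_\pi(C^TC)+\epsilon I.$$
For each fold, each $\phi$ and each coordinate $l$, form the vector with entries $\phi_l(\zeta_j)$ in the fold and zero elsewhere. Let $\Pi$ project on the span of these vectors. Its rank is bounded.

For any matrix $\hat W$ with columns in this span,
$$W^T(I-\Pi)W\preceq(W-\hat W)^T(W-\hat W).$$
Choose for $\hat W$ the appropriate $\phi$ in each fold. This choice is made only in the analysis. The law of large numbers, with monotonicity and uniform continuity of $\Psi_\pi$ on compact sets, gives
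$$W^T\Pi W/p'\succeq\Psi_\pi(A)-\epsilon'I$$
with probability $1-O(\epsilon)$, where $\epsilon'\to0$ as $\epsilon\to0$. Since $s'^2p'\to\alpha\lambda'>\alpha\lambda$, the first assertion follows.

For the second assertion, divide the rows into folds and use step functions of $(\zeta_i,y_i)$.

**(ii)** In the same way, there is a finite family of step decision rules containing an $\epsilon$-optimal rule for every $C$ in the ball.

For prediction, compute the feature-side pre-conditioner from $n$ rows. Choose a rule by its empirical loss on the remaining $n'-n$ rows. Apply it to the projected test point, after the same reduction in amplitude and number of features.

For selection, the risk of each rule is continuous in $C$. The law of $Cw+g$ determines that of $Cw$, so by A3 it determines this risk. By the Stone–Weierstrass theorem, the risk is uniformly approximated on the ball by a polynomial in finitely many probabilities $\mathbb P(Cw+g\in Q)$, with $Q$ a rational box. The empirical frequencies in the fold estimate these probabilities consistently.

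We can therefore choose a nearly best rule in each fold. Its average loss converges to its risk, because the family is finite. ∎

### A.4 Proof of Proposition 3

Choose a column index $J$ uniformly at random. Let $F$ be an efficiently computable vector statistic of the data and $J$, with norm bounded by a constant. Regard it as a function of column $J$, and apply Theorem 1 after rescaling, with $\delta=1/n$ and a constant $r$. The resulting $P$ is a sample-side pre-conditioner.

Let $\mathcal F$ be generated by $J,V,Y$, the other columns and their loadings, and the random numbers used to construct $P$. Then $w_J$ and the noise in column $J$ are independent of $\mathcal F$. Fix $\epsilon>0$. Since $A$ is a ceiling, there is an event $\Omega\in\mathcal F$, with probability tending to one, on which (1) holds, $\|sV\|$ is bounded and
$$S(P)\preceq A+\epsilon I.$$

Let $F'$ be the statistic computed after replacing column $J$ by $sPVw_J+g$. Given any $K,\eta>0$, we can take $r$ so large that
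$$\big|\mathbb E(F\mid\mathcal F,w_J)-\mathbb E(F'\mid\mathcal F,w_J)\big|\le\eta\quad\text{on }\Omega\cap\{|w_J|\le K\}. \tag{4}$$
On $\Omega$, conditionally on $\mathcal F$, the statistic $F'$ is a randomized function of an observation of $w_J$ of strength at most $A+\epsilon I$.

**(ii)** Take $F$ to be the indicator vector of the action $t_J$. The loss is linear in $F$. By (4), the selection risk is at least
$$R_{\rm sel}(A+\epsilon I)-O(\eta)-\mathbb P(|w|>K)-o(1).$$
Let $\eta\to0$, $K\to\infty$ and $\epsilon\to0$.

For prediction, regard the indicator vector of the action as a function of $x_0=sWv_0+e_0$. Theorem 1 now gives a feature-side pre-conditioner computed from the training data. The same argument applies with the ceiling $B$.

**(i)** Let $B'$ be attainable on the feature side. Choose a pre-conditioner $\Pi$, of rank at most $r_0$, that attains it to accuracy $\epsilon$. Fix a unit vector $\theta\in\mathbb R^M$ and put $u=W\theta$. Since $u^T\Pi u\ge0$ always,
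$$\mathbb E\big(u_J-(\Pi u)_J\big)^2\le\mathbb E(\theta^Tw)^2-\frac{\theta^TB'\theta}{\alpha\lambda}+O(\epsilon)+o(1). \tag{5}$$

The quantity $(\Pi u)_J$ depends on the unknown loadings, so we express it through an observable vector. Put $b=\sqrt p\,\Pi e_J$, where $e_J$ is the $J$th coordinate vector. Then $\mathbb E|b|^2\le r_0$. Let $\bar u$ be $u/\sqrt p$ with its $J$th entry set to zero. This vector is $\mathcal F$-measurable, and we may assume that its norm is bounded on $\Omega$. We have
$$b^T\bar u=(\Pi u)_J-\Pi_{JJ}u_J,\qquad\mathbb E(\Pi_{JJ}u_J)^2=O\big(\sqrt{r_0/p}\big).$$

Let $\bar b=b\,1\{|b|\le L\}$. Replacing $b$ by $\bar b$ increases the mean squared error by at most
$$\mathbb E\big[u_J^2\,1\{|b|>L\}\big]=O(\sqrt{r_0}/L).$$
For a large constant $L$, the bound (5) therefore also holds for $\mathbb E(u_J-\bar b^T\bar u)^2$.

Apply (4) to $F=(\bar b,\bar b\bar b^T)$. The squared error $(u_J-\bar b^T\bar u)^2$ is affine in $F$. Its coefficients are determined by $(\mathcal F,w_J)$ and have bounded norm on $\Omega\cap\{|w_J|\le K\}$. Discard the nonnegative contribution from outside this event, replace $F$ by $F'$, and let $\eta\to0$. This gives
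$$\liminf\mathbb E(u_J-\bar b^T\bar u)^2\ge\inf_\phi\mathbb E\big[(\theta^Tw-\phi(\zeta))^2\,1\{|w|\le K\}\big],$$
where $\zeta$ is an observation of $w$ of strength $A+\epsilon I$.

The minimizer is $\mathbb E(\theta^Tw\mid\zeta,|w|\le K)$, which converges almost surely to $\mathbb E(\theta^Tw\mid\zeta)$ as $K\to\infty$. By Fatou's lemma, the limit of the right side is at least
$$\mathbb E(\theta^Tw)^2-\theta^T\Psi_\pi(A+\epsilon I)\theta.$$
Compare with (5) and let $\epsilon\to0$. Since $\theta$ is arbitrary, $B'\preceq\alpha\lambda\Psi_\pi(A)$.

For the sample side, take $J$ to be a row index and vary its features while keeping $y_J$ fixed. Now $\mathcal F$ is generated by $J,W,Y$, the other rows and their factors, and the random numbers. Given $\mathcal F$, the vector $v_J$ has law $\nu(\cdot\mid y_J)$. The truncated conditional Bayes risk is a function of $y_J$ bounded by $K^2$, so restricting to $\Omega$ changes its mean by $o(1)$. The same argument then gives the bound $\lambda\Psi_\nu(B)$. ∎

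### A.5 Proof of Theorem 2

**The subsequence.** Enumerate the triples consisting of a side, a rational level and a rational symmetric matrix. Consider them in turn. If the matrix is attainable along some subsequence of the current sequence, pass to that subsequence. Finally take a diagonal sequence. It has the following property.

(∗) A rational matrix that is attainable at a rational level along a further subsequence is attainable along the whole diagonal sequence.

**The greatest strength.** On the sample side, let $\mathcal K_\lambda$ be the closure of the set of matrices attainable at some level strictly below $\lambda$. It contains zero and is bounded above by $\lambda\mathbb Evv^T$. It therefore has an element $A_*(\lambda)$ of maximal trace. This matrix is attainable at level $\lambda$.

We claim that $A_*(\lambda)$ is a ceiling at every level $\lambda_0<\lambda$. If not, there are $\eta,c>0$ and a pre-conditioner at level $\lambda_0$ such that
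$$\mathbb P\big(S(P)\not\preceq A_*(\lambda)+\eta I\big)\ge c$$
along a subsequence. For small $\epsilon$, choose a level $\lambda_1\in(\lambda_0,\lambda)$ and a pre-conditioner there with strength at least $A_*(\lambda)-\epsilon I$, with probability at least $1-c/2$.

Run both at level $\lambda_1$ and take the sum of their ranges. With probability at least $c/2$, its strength has trace at least $\operatorname{tr}A_*(\lambda)+\eta-M\epsilon$. The strength lies in a fixed bounded set with probability tending to one. Cover this set by finitely many small balls. Along a further subsequence, the strength is then at least some rational matrix $A'$ with probability bounded away from zero, where $\operatorname{tr}A'>\operatorname{tr}A_*(\lambda)$.

By Proposition 1 and (∗), $A'$ is attainable at a rational level in $(\lambda_1,\lambda)$. This contradicts maximality and proves the claim.

An attainable matrix cannot exceed a ceiling at the same level. Hence $A_*(\lambda)$ is the greatest element of $\mathcal K_\lambda$. It is therefore positive semidefinite and nondecreasing in $\lambda$. It is left-continuous because $\mathcal K_\lambda$ is the closure of $\bigcup_{\lambda_0<\lambda}\mathcal K_{\lambda_0}$. Define $B_*(\lambda)$ in the same way on the feature side.

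**Part (a).** Let $\lambda_0<\lambda$. Proposition 2(i), with a target level between $\lambda_0$ and $\lambda$, gives
$$\alpha\lambda_0\Psi_\pi(A_*(\lambda_0))\preceq B_*(\lambda).$$
Proposition 3(i), at level $\lambda_0$, gives
$$B_*(\lambda_0)\preceq\alpha\lambda_0\Psi_\pi(A_*(\lambda)).$$
Letting $\lambda_0\uparrow\lambda$ yields $B_*(\lambda)=\alpha\lambda\Psi_\pi(A_*(\lambda))$. The other equation in (3) follows in the same way.

**Part (b).** For every $\lambda'>\lambda$, the matrices $A_*(\lambda')$ and $B_*(\lambda')$ are ceilings at level $\lambda$. Apply Proposition 3(ii) and let $\lambda'\downarrow\lambda$.

**Part (c).** Apply Proposition 2(ii) to $A_*(\lambda_0)$ and $B_*(\lambda_0)$, with $\lambda_0<\lambda$ close to $\lambda$.

The only property of efficient procedures used here is that they remain efficient when called as subroutines of a polynomial-time algorithm. The proof therefore also applies to the class of all measurable randomized procedures. ∎

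### A.6 Proofs of the corollaries

By continuity, $(A_*(\lambda+),B_*(\lambda+))$ also solves (3) at level $\lambda$.

*Corollary 1.* Pass to a subsequence on which the assumed improvement holds, and apply Theorem 2. By part (b), $A_*(\lambda+)\ne a_1$. Hence $A_*(\lambda')\ge a_2>0$ for every $\lambda'>\lambda$. On $[a_2,a_3]$,
$$T_{\lambda'}(a)\ge(\lambda'/\lambda)T_\lambda(a)>a.$$
Since $A_*(\lambda')$ is a fixed point of $T_{\lambda'}$, it exceeds $a_3$. Then $B_*(\lambda')\ge b_3$, and part (c) supplies the procedures.

For the last assertion, apply Theorem 2 without the restriction on computation, starting from any subsequence. The matrix in its lower bound is a fixed point of $T_\lambda$, and so is at most $a_3$. ∎

*Corollary 2.* We use the identity
$$\Psi_\pi'(a)=\mathbb E\big[\operatorname{Var}(w\mid\sqrt a\,w+g)^2\big]$$
of Guo et al. (2011). Its right side tends to 1 as $a\to0$. Also $0\le\Psi_\nu'\le1$ for every $\kappa$. Since $\alpha\lambda_1^2<1$, there is $a_0>0$ such that $T_\lambda'<1$ on $[0,a_0]$ for all $\lambda\le\lambda_1$ and all $\kappa$. This interval contains at most one fixed point.

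Let $c$ be the constant in H for $a=a_0/2$. Put $\iota=-\frac12\log(1-\kappa^2)$, and choose $\kappa_0$ so that $2\iota<c$ for $\kappa<\kappa_0$.

Apply Theorem 2 starting from any subsequence, and suppose that $A_*(\lambda_1)>a_0$. Some pre-conditioner then has $S(P)\ge a_0/2$ with probability at least $1/2$. Run it with independent standard normal variables in place of $Y$. Under the true law, the log likelihood ratio against this artificial law is $n\iota+o_P(n)$. By a change of measure, the modified pre-conditioner succeeds with probability at least $\frac14e^{-2n\iota}$ for large $m$. It does not read $Y$, so this contradicts H.

Thus $A_*(\lambda+)\le a_0$ for every $\lambda<\lambda_1$, and $A_*(\lambda+)$ must be the least fixed point. The starting subsequence was arbitrary, so the lower bounds of Theorem 2(b) hold along the full sequence. Iterated pre-conditioning approaches them by Proposition 2. ∎

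## References

Bair, E., Hastie, T., Paul, D. and Tibshirani, R. (2006). Prediction by supervised principal components. *J. Amer. Statist. Assoc.* 101.

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.

De, A., Mossel, E. and Neeman, J. (2021). Robust testing of low-dimensional functions. *STOC*.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2024). Agnostically learning multi-index models with queries. *FOCS*.

Eldan, R., Wigderson, A. and Wu, P. (2023). An optimal "it ain't over till it's over" theorem. *STOC*.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57.

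Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173.

Lesieur, T., Krzakala, F. and Zdeborová, L. (2015). Phase transitions in sparse PCA. arXiv:1503.00338.

Mézard, M., Parisi, G. and Virasoro, M. A. (1987). *Spin Glass Theory and Beyond*. World Scientific.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Montanari, A. and Wein, A. S. (2025). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields*. arXiv:2212.06996.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.

Nagda, A. and Wein, A. S. (2026). From weak to strong testing in Gaussian models. arXiv:2609.36050.

Paul, D., Bair, E., Hastie, T. and Tibshirani, R. (2008). "Preconditioning" for feature selection and regression in high-dimensional problems. *Ann. Statist.* 36. arXiv:math/0703858.

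Piironen, J., Paasiniemi, M. and Vehtari, A. (2020). Projective inference in high-dimensional problems: prediction and feature selection. *Electron. J. Stat.* 14.

Rangan, S. and Fletcher, A. K. (2012). Iterative estimation of constrained rank-one matrices in noise. *ISIT*.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Samarov, A. M. (1993). Exploring regression structure using nonparametric functional estimation. *J. Amer. Statist. Assoc.* 88.
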